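# Iterative double smoothing without an inflation factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative double smoothing rule of Beran, Feng and Heiler multiplies the current bandwidth by an inflation factor $\lambda=n^\alpha$ to obtain the next pilot bandwidth. We ask whether this factor is needed and what it costs. The setting is equidistant regression with reflection at the boundary and iid errors having four moments. Suppose only that the signal is bounded and that the best risk in the search range tends to zero more slowly than $1/n$. For standard kernels of order $r$, the rule with $\lambda=1$ then attains this risk up to a constant after $O(\log n)$ steps. With $0<\alpha<1/(2r+1)$ and a smooth pilot kernel, the worst-case ratio is instead of exact order $\lambda^{2r}$. For convolution estimators whose kernel has a monotone transform, the uninflated rule descends an explicit criterion and converges for every data set. Under a further steepness condition its oracle constant is 6, which is sharp over this class of kernels. For functions that are smooth after reflection, the excess risk of the uninflated rule with the Epanechnikov or Gaussian kernel tends to 0.34%. Used as a pilot method, it gives double smoothing selectors which satisfy an oracle inequality and, for sufficiently smooth functions, have relative rate $n^{-4/9}$ or $n^{-1/2}$.

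*Key Words:* Bandwidth selection, double smoothing, fixed point iteration, oracle inequality.

## 1 Introduction

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-0.5)/n,\quad i=1,\dots,n,\tag{1.1}$$
with iid errors of mean zero, variance $\sigma^2>0$ and finite fourth moment. Extend the data by reflection, $Y_{1-i}=Y_i=Y_{i+2n}$. The Nadaraya–Watson estimator with kernel $K$ is
$$(S_hY)_i=\sum_{j\in\mathbb Z}K\Big(\frac j{nh}\Big)Y_{i+j}\Big/\sum_{j\in\mathbb Z}K\Big(\frac j{nh}\Big).\tag{1.2}$$
If $K$ is supported on $[-1,1]$, the reflection has no effect on $[h,1-h]$.

We also use the *convolution form* of the estimator. Let $e_0=1$ and $e_k(x)=\sqrt2\cos(\pi kx)$. The vectors $e_0,\dots,e_{n-1}$ are orthonormal for $\langle a,a'\rangle=n^{-1}\sum a(x_i)a'(x_i)$, whose norm is written $\|\cdot\|$. Convolving the cosine interpolant of the data with $K(\cdot/h)/h$ gives
$$S_he_k=w(hk)e_k,\qquad w(u)=\int K(x)\cos(\pi ux)\,dx.\tag{1.3}$$
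Results hold for both forms unless (1.3) is specified.

### 1.1 Measures of performance

Let $\Delta(h)=\|S_hY-m\|^2$ and $M(h)=E\Delta(h)$. Bandwidths are taken from $H=[h_0,1]$, where $h_0=n^{-\beta}$ and $1/2\le\beta<1$. Let $h_{\rm M}$ minimize $M$ over $H$.

We judge a selector $\hat h$ in two ways. For smooth $m$ we consider the relative error $\hat h/h_{\rm M}-1$. For general $m$ we ask for an *oracle inequality*, that is, a bound on $\Delta(\hat h)/M(h_{\rm M})$.

### 1.2 Motivation

Double smoothing estimates the bias of $S_hY$ from a pilot fit with bandwidth $g$ (Müller, 1985; Härdle, Hall and Marron, 1992; Heiler and Feng, 1998). Beran, Feng and Heiler (2000), cited as BFH, choose $g$ by iteration. Following the plug-in rule of Gasser, Kneip and Köhler (1991), they take the previous bandwidth times $n^\alpha$ as the next pilot bandwidth.

Their Proposition 2 is the reason for this inflation. It guarantees only that a small $g$ returns a bandwidth of order at least $g$, and it gives asymptotic optimality only if $g/h_{\rm M}\to\infty$. Without inflation one might therefore expect the iteration to stay at its starting value or to collapse. What does it actually do, and what is paid for inflating?

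Related iterations have a long history. Scott, Tapia and Thompson (1977) iterate a plug-in formula, and Faraway and Jhun (1990) consider iterating a bootstrap choice. Taylor (1989) puts $g=h$ inside the bootstrap criterion, which is different from seeking a fixed point. Hemmerle (1975) and Bernacchia and Pigolotti (2011) solve self-consistency equations with a separate shrinkage factor for each coordinate. Benvenuto and Jin (2020) prove monotonicity of a related iteration for Tikhonov regularization. Loader (1999) shows by examples that pilot-based rules can oversmooth badly. We know of no oracle inequality for iterated double smoothing, and of no determination of the cost of inflation.

Oracle inequalities are available for other selectors; see Kneip (1994) and, for densities, Goldenshluger and Lepski (2011) and Lacour, Massart and Rivoirard (2017). Unbiased risk estimation even has leading constant one, but for $r=2$ its relative error is of order $n^{-1/10}$ (Härdle, Hall and Marron, 1988). The root-$n$ selectors of Chiu (1991) and Heiler and Feng (1998) were analysed for smooth $m$.

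### 1.3 Summary and organization

Section 2 defines the procedures and identifies the criterion behind the uninflated iteration. Section 3 gives the oracle inequalities, the exact order of the cost of inflation, and the results for smooth $m$. Section 4 treats particular kernels, and Section 5 contains final remarks. The appendix contains the proofs.

## 2 The procedures

### 2.1 The iterative rule

Let $S^L_g$ be the smoother with pilot kernel $L$, and let $R(K)=\int K^2$. The modified double smoothing criterion of BFH is
$$\hat M(h,g)=\frac{\hat\sigma^2R(K)}{nh}+\|(I-S_h)S_g^LY\|^2,\qquad \hat\sigma^2=\frac{\sum_{i=2}^{n-1}(Y_{i-1}-2Y_i+Y_{i+1})^2}{6(n-2)}.\tag{2.1}$$
The variance estimator is that of Gasser, Sroka and Jennen-Steinmetz (1986). Given $\lambda\ge1$, the iteration is:

1. Put $\hat h_0=h_0$.
2. For $j\ge1$, let $\hat h_j$ be the smallest minimizer of $\hat M(\cdot,\lambda\hat h_{j-1})$ over $H$.

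BFH use $\lambda=n^\alpha$ with $0<\alpha<1/(2r+1)$. We call the case $\lambda=1$, $L=K$ the *self-consistent rule*. In it each fit serves as the pilot for the next.

### 2.2 The criterion behind the iteration

Define
$$P(h)=\frac{\hat\sigma^2R(K)}{nh}+\frac16\big\langle Y,(I-4S_h^3+3S_h^4)Y\big\rangle.\tag{2.2}$$

**Proposition 1.** *Use the self-consistent rule in the form (1.3), with $w$ continuously differentiable and nonincreasing from 1 to 0 on $[0,\infty)$. For every data vector:*

*i) $P(h)-P(g)\le\hat M(h,g)-\hat M(g,g)$ for all $h,g\in H$;*

*ii) the sequence $\hat h_j$ is nondecreasing and so has a limit $\hat h_\infty$;*

*iii) $\hat h_\infty$ minimizes $P$ over $[h_0,\hat h_\infty]$, and $P'(\hat h_\infty)\ge0$ unless $\hat h_\infty=1$.*

The rule is thus a majorize–minimize algorithm (Hunter and Lange, 2004) for a criterion containing no pilot.

### 2.3 The main proposal

The selector $\hat h_{\rm MDS}$ of BFH uses the inflated iteration to choose its pilot bandwidth. We replace that stage as follows.

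1. Run the self-consistent rule with $L$ in both roles, and call the result $\hat g$.
2. Let $\hat h_{\rm SC}$ minimize $\hat M(\cdot,\hat g)$ over $H$.

## 3 Asymptotic results

Let $\ell$ be the transform of $L$ as in (1.3), and put $b=(1-w)^2$. We use the following assumptions.

**A1.** $K$ and $L$ are even and continuous, integrate to one, and decrease faster than every power. The functions $w,w',\ell,\ell'$ are $O(u^{-2})$.

**A2.** $K$ has even order $r\ge2$, and $w(u)\ne1$ for $u>0$.

**A3.** $R(L)\le\lambda R(K)$, and either $\lambda=1$ or $\ell(u)=O(u^{-r-1})$.

**A4.** The function $m$, which may depend on $n$, has bounded $\|m\|$. The numbers $\mu=\mu_n\ge M(h_{\rm M})$ satisfy $\mu\to0$ and $n\mu\to\infty$.

**A5.** $w$ is nonincreasing on $[0,\infty)$, and $ub'(u)w(u)^2\le b(6u)$ for $u\geq0$.

The self-consistent rule satisfies A3 automatically. With the Epanechnikov kernel it also satisfies A1 and A2.

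### 3.1 Results for arbitrary regression functions

**Theorem 1.** *Assume A1 to A3 and fix $A>0$. There are $c,C>0$, depending only on $K,L,\beta,A$ and the error distribution, such that whenever $\|m\|\le A$ and $M(h_{\rm M})\le\mu\le c$,*
$$\Pr\big\{\Delta(\hat h_j)+M(\hat h_j)\le C\lambda^{2r}\mu\ \text{ for all } j\ge C\log n\big\}\ge1-\frac C{n\mu}.$$

For $\lambda=1$ and $\mu=M(h_{\rm M})$ this is an oracle inequality with no smoothness assumption. The next result shows that the factor $\lambda^{2r}$ cannot be improved.

**Theorem 2.** *Assume A1, A2, $\ell(u)=O(u^{-r-1})$, $\lambda\to\infty$ and $\lambda^{2r+1}=o(n)$. For some $c>0$ the following hold for all $j\ge\log_2n$, with probability tending to one.*

*i) If $m=1_{[0,1/2)}$, then $\Delta(\hat h_j)\ge c\lambda^{r-1/2}M(h_{\rm M})$.*

*ii) For a sequence of pure cosines satisfying A4 with $\mu=M(h_{\rm M})$, we have $\Delta(\hat h_j)\ge c\lambda^{2r}M(h_{\rm M})$.*

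**Remark 1.** For $r=2$ and a fourth order pilot, BFH recommend $\alpha=4/45$. This loses a factor of at least $n^{2/15}$ at a single jump, and a factor of order $n^{16/45}$ in the worst case.

Under A5 the constant for the self-consistent rule can be determined.

**Theorem 3.** *Use the self-consistent rule in the form (1.3).*

*i) Under A1, A4 and A5, both $\Delta(\hat h_\infty)$ and $M(\hat h_\infty)$ are at most $(6+o_p(1))\mu$.*

*ii) For every $c<6$ there are a kernel and a sequence of functions satisfying these assumptions with $\mu=M(h_{\rm M})$, such that $\Pr\{\Delta(\hat h_\infty)\ge cM(h_{\rm M})\}\to1$.*

### 3.2 Results for smooth regression functions

Let $\mathcal W^\kappa$ consist of the nonconstant functions $\sum_{k\ge0}\vartheta_ke_k$ with $\sum k^{2\kappa}\vartheta_k^2<\infty$. For integer $\kappa$ this means $\kappa$ square integrable derivatives, with the odd ones of order below $\kappa$ vanishing at 0 and 1. Put
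$$\delta=\frac1{R(K)}\int_0^\infty\Big(\frac23w^3-\frac12w^4\Big),\qquad D(\tau)=\frac1{R(K)}\int_0^\infty ub'(u)\,w(u/\tau)^2du.$$
Since $R(K)=\int_0^\infty w^2$ and $\frac23w-\frac12w^2\le\frac29$, every kernel has $\delta\le2/9$.

**Theorem 4.** *Use the self-consistent rule. Assume A1 and A2, let $D$ be nondecreasing, and fix $m\in\mathcal W^r$. For some $C$, in probability and uniformly in $j\ge C\log n$,*
$$\frac{\hat h_j}{h_{\rm M}}\to x_*:=(1-\delta)^{1/(2r+1)},\qquad \frac{\Delta(\hat h_j)}{M(h_{\rm M})}\to\frac1{x_*}\Big(1-\frac\delta{2r+1}\Big).$$
*Here $0.95<x_*\le1$, and the second limit is below $1.005$. The condition on $D$ holds if $w$ is nonincreasing on $[0,\infty)$, and also for the Epanechnikov kernel.*

**Remark 2.** The limit does not depend on $m$. Hence $\hat h_j/x_*$ is asymptotically optimal in the sense of BFH, although only one kernel is used.

### 3.3 Results on $\hat h_{\rm SC}$

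Assume A1, A2 with $r=2$, and $\ell(u)=O(u^{-3})$. We consider two pilots.

(a) $L$ satisfies A2 with order 4, and $\hat g$ is the $j$-th iterate, where $j\ge C\log n$ and $C$ is sufficiently large.

(b) The form (1.3) is used, $L$ satisfies A5, $\ell=1$ near 0, and $\hat g$ is the limit of the iteration.

Pilot (b) has a flat-top kernel as in Politis (2003). Examples satisfying A5 are constructed in the proof of Theorem 3.

**Theorem 5.** *Under these conditions:*

*i) with either pilot, A4 implies $\Pr\{\Delta(\hat h_{\rm SC})\le C\mu\}\to1$ for some $C$;*

*ii) with pilot (a) and fixed $m\in\mathcal W^4$, $\hat h_{\rm SC}/h_{\rm M}-1=O_p(n^{-4/9})$;*

*iii) with pilot (b) and fixed $m\in\mathcal W^\kappa$, $\kappa>9/2$, $\hat h_{\rm SC}/h_{\rm M}-1=O_p(n^{-1/2})$.*

The rate in ii) is the one that BFH state for $\hat h_{\rm MDS}$, with trimmed loss and eight derivatives. Their inflation, with the cap of 15 iterations lifted, destroys property i).

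**Proposition 2.** *Take $K$ and $L$ as for pilot (a). Obtain $\hat g$ from at least $\log_2n$ steps of the iteration for $L$ with $\lambda=n^{4/117}$, using a pilot kernel that satisfies A1 and has transform $O(u^{-5})$. Let $\hat h$ minimize $\hat M(\cdot,\hat g)$. For $m=1_{[0,1/2)}$ and some $c>0$,*
$$\Pr\{\Delta(\hat h)\ge cn^{14/195}M(h_{\rm M})\}\to1.$$

## 4 Particular kernels

Assumption A5 holds for $w=e^{-t}$ and $w=1/(1+t)$, where $t=cu^r$ and $r\in\{2,4\}$. Indeed $6^r\ge3$, and in the two cases $ub'w^2$ equals
$$2rte^{-3t}(1-e^{-t})\le8e^{-2t}(1-e^{-t})^2\le(1-e^{-3t})^2,\qquad \frac{2rt^2}{(1+t)^5}\le\Big(\frac{3t}{1+3t}\Big)^2.$$
This covers the Gaussian, Laplace and cubic spline kernels. The two kernels with $r=4$ can serve as pilot (a). Table 1 evaluates the limits in Theorem 4.

Table 1: Limits for the self-consistent rule.

| Kernel | $r$ | $\delta$ | $\hat h_j/h_{\rm M}$ | $\Delta(\hat h_j)/M(h_{\rm M})$ |
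|---|---|---|---|---|
| Epanechnikov | 2 | $\frac{141}{256}-\frac{167}{462}$ | 0.959 | 1.0034 |
| Gaussian | 2 | $(2/3)^{3/2}-2^{-3/2}$ | 0.959 | 1.0034 |
| Laplace | 2 | $3/16$ | 0.959 | 1.0033 |
| Cubic spline | 4 | $35/192$ | 0.978 | 1.0019 |

## 5 Concluding remarks

The uninflated iteration leaves small bandwidths for a simple reason. When noise dominates and $L=K$, the criterion at $h\gg g$ is about $\sigma^2R(K)/(ng)$. At $h\le g$ the variance term alone is that large, and the estimated bias adds a fixed fraction. Each step therefore enlarges the bandwidth by a fixed factor. Inflation speeds this up, but it also hides features of width between $h$ and $\lambda h$ from the pilot.

Our loss includes all design points, whereas BFH trim the boundary, and Theorems 4 and 5 ii)–iii) need smoothness after reflection. Convergence for every data set is proved only under the conditions of Proposition 1. No simulation study was carried out.

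## Appendix: Proofs

**Notation and preliminaries.** By scaling, take $\sigma=1$. Let $\theta_k$, $z_k$ and $y_k=\theta_k+z_k$ be the coefficients of $m$, $\epsilon$ and $Y$ in the basis $e_0,\dots,e_{n-1}$. Write $R=R(K)$ and
$$v(t)=\frac1{nt},\quad B(h)=\sum_kb(hk)\theta_k^2,\quad M_0=Rv+B,\quad N(t)=\sum_k\frac{z_k^2}{(1+tk)^2}.$$
Put
$$\phi=\frac{1-4w^3+3w^4}6=b\,\frac{1+2w+3w^2}6,\qquad\psi(u)=u\phi'(u)=ub'(u)w(u)^2.$$
Integration by parts gives $\int_0^\infty\psi=\int_0^\infty(\frac16-\phi)=\delta R$. In particular $D(1)=\delta$.

Under A2, $b\asymp p$ with $p(u)=\min(1,u)^{2r}$. Thus $B\asymp\Gamma$, where $\Gamma(t)=\sum p(tk)\theta_k^2$ is nondecreasing. Also let $q(u)=\min(u^{2r},u^{-2})$. A *step* $g\to h$ means that $h$ minimizes $\hat M(\cdot,\lambda g)$.

The smoother (1.2) has eigenvectors $e_k$. By Poisson summation its eigenvalues are
$$w_{h,k}=\sum_{l\in\mathbb Z}w(h(k+2nl))\Big/\sum_{l\in\mathbb Z}w(2nhl).$$
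Hence, in either form, if $w=O(u^{-d})$ with $d\ge2$, then for $h\ge h_0$, $0\le k<n$ and large $n$,
$$|w_{h,k}-w(hk)|\le Cv(h)^d,\qquad|w_{h,k}|\le C(1+hk)^{-d}.\tag{A.1}$$
The same holds for the eigenvalues $\ell_{g,k}$ of $S_g^L$. Comparing $\sum w(hk)^2$ with its integral gives
$$M(h)=M_0(h)+O(v(h)^2+1/n).\tag{A.2}$$

Below, $\omega$ is a small tolerance, and constants without a subscript $\omega$ do not depend on it. We may assume that $\mu$ is small and $n\mu$ is large in terms of $\omega$. In particular $v(h_0)\le\omega$, $8/n\le\omega\mu$ and $M_0(h_{\rm M})\le(1+C\omega)\mu$.

**Lemma 1.** *Assume A1, $\|m\|\le A$ and $M(h_{\rm M})\le\mu$. Outside an event of probability $C_\omega/(n\mu)$, we have $|\hat\sigma^2-1|\le\omega$, $\|Y\|\le C$, and*
$$\Big|\sum_kf(tk)z_k^2-v(t)\int_0^\infty f\Big|\le CC_f\,\omega\,(v(t)+\mu)\tag{A.3}$$
*for all $t\ge h_0$ and all $f\in C^1[0,\infty)$ with $f(\infty)=0$ and $|f'(u)|\le C_f(1+u)^{-3}$.*

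*Proof.* Let $Z_J=\sum_{k<J}z_k^2$. Then $nZ_J$ is the quadratic form of a projection of rank $J$ in the errors, so it has mean $J$ and variance at most $CJ$. Take $J_0=0$ and $J_{i+1}=\min(n,J_i+\lceil\omega(J_i+n\mu)/8\rceil)$ until $n$ is reached. By Chebyshev's inequality, $|nZ_{J_i}-J_i|\le\omega(J_i+n\mu)/4$ for all $i$, except with probability $C_\omega\sum_i(J_i+n\mu)^{-1}\le C_\omega/(n\mu)$. Monotonicity of $Z_J$ then gives
$$|Z_J-J/n|\le\omega(J/n+\mu)\qquad\text{for all }J\le n.$$
This bounds $\|Y\|$. With $J(u)=\min(n,\lceil u/t\rceil)$ we have
$$\sum_kf(tk)z_k^2-v(t)\int f=-\int_0^\infty f'(u)\{Z_{J(u)}-uv(t)\}\,du.$$
The braces are bounded in modulus by $C\omega(uv(t)+\mu)+uv(t)1_{\{u>nt\}}$, which proves (A.3).

The statistic $\hat\sigma$ is a seminorm of the data, and $\hat\sigma^2(\epsilon)$ has mean 1 and variance $O(1/n)$. Choose $u_0$ with $b\ge1/2$ on $[u_0,\infty)$. Splitting the sum at $k=u_0/h_0$ gives
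$$\hat\sigma^2(m)\le C\sum(k/n)^4\theta_k^2\le Cv(h_0)^4+CB(h_{\rm M}),$$
which is as small as required. ∎

All probabilistic arguments below take place on this event. There $N(t)\le C(v(t)+\mu)$, and (A.1) gives
$$\hat M(h,g)=\hat\sigma^2Rv(h)+\sum_kb(hk)\ell_{g,k}^2y_k^2+O(v(h)^2),\tag{A.4}$$
$$\tfrac12B(h)-C(v(h)+\mu)\le\Delta(h)\le2B(h)+C(v(h)+\mu).\tag{A.5}$$
Replacing $\ell_{g,k}$ by $\ell(gk)$ in (A.4) costs $O(v(g)^2)$.

**Proof of Proposition 1.** We have $P(h)=\hat\sigma^2Rv(h)+\sum\phi(hk)y_k^2$ and $\phi'=b'w^2$, so $P'(s)=\partial_1\hat M(s,s)$. Since $b'\ge0$ and $w^2$ is nonincreasing, $\partial_1\hat M(s,g)$ is nonincreasing in $g$. Integrating between $g$ and $h$ gives i).

Let $T(g)$ be the smallest minimizer of $\hat M(\cdot,g)$. If $h<T(g)$, then $\hat M(T(g),g)-\hat M(h,g)<0$, and this remains true when the second argument is increased. So $T$ is nondecreasing; this is the argument of Topkis (1978). As $\hat h_1\ge\hat h_0$, ii) follows.

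For $t\in[\hat h_{j-1},\hat h_j]$,
$$P(\hat h_j)-P(t)\le\int_t^{\hat h_j}\partial_1\hat M(s,\hat h_{j-1})\,ds=\hat M(\hat h_j,\hat h_{j-1})-\hat M(t,\hat h_{j-1})\le0.$$
Induction and continuity give the first part of iii). By continuity $\hat h_\infty$ also minimizes $\hat M(\cdot,\hat h_\infty)$, which gives the second part. ∎

**Proof of Theorem 1.** By (A.2) and (A.5), it suffices to bound $v(\hat h_j)$ and $\Gamma(\hat h_j)$. Recall that $v(h_{\rm M})+\Gamma(h_{\rm M})+N(h_{\rm M})\le C\mu$.

*1. The variance.* Consider a step $g\to h$ and a small $\gamma>0$. Use $y_k^2\le(1+\gamma)z_k^2+(1+1/\gamma)\theta_k^2$, the bound $b(u)\le1+C(1+u)^{-2}$, and (A.3). They give
$$(1-\omega)Rv(h)\le\hat M(h,\lambda g)\le\hat M(h_{\rm M},\lambda g)\le(1+\gamma)\Big(\frac{R(L)}\lambda+C\omega\Big)v(g)+C_\gamma\mu.\tag{A.6}$$

We claim that $h\le(1+\gamma)g$ implies $v(g)\le C_1\mu$, provided $\gamma$ and $\omega$ are small. This is clear if $g>h_{\rm M}$. It follows directly from (A.6) and A3 if $h<g/2$, or if $\lambda>\lambda_0=\max(1,2R(L)/R)$. In the remaining case let
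$$c_0=\min\Big\{\int_0^\infty b(\tau u)\ell(\lambda u)^2du:\ \tfrac12\le\tau\le2,\ 1\le\lambda\le\lambda_0\Big\}>0.$$
From $y_k^2\ge z_k^2/2-\theta_k^2$, $\Gamma(h)\le\Gamma(2h_{\rm M})\le C\mu$, (A.3) and (A.4),
$$\hat M(h,\lambda g)\ge\Big(\frac R{1+\gamma}+\frac{c_0}2-C\omega\Big)v(g)-C\mu.$$
Together with (A.6) and $R(L)/\lambda\le R$, this proves the claim. Fix $\gamma$ and $\omega$ accordingly.

Thus $v(g)>C_1\mu$ forces $h>(1+\gamma)g$. If $v(g)\le C_1\mu$, then (A.6) gives $v(h)\le C_2\mu$, where we take $C_2\ge C_1$. The iteration therefore enters the set $\{v\le C_2\mu\}$ within $C\log n$ steps and never leaves it.

*2. The bias.* Let $\bar h=\hat h_j$. If $\bar h\le h_{\rm M}$, then $\Gamma(\bar h)\le C\mu$. Otherwise the intervals $[g,2t]$, over the upward steps $g\to t$ among the first $j$, cover $[h_{\rm M},\bar h]$. Take a minimal subcover $[g_i,2t_i]$, ordered by left endpoints. Minimality gives
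$$g_i\le\bar h,\qquad t_i\ge h_{\rm M}/2,\qquad g_2>h_{\rm M},\qquad g_{i+2}>2t_i>2g_i,\tag{A.7}$$
whenever these indices exist. Put $a_{ik}=b(t_ik)\ell_{\lambda g_i,k}^2$ and $X=\lambda^{-2r}\Gamma(\lambda\bar h)$. For a small $\eta>0$, call $i$ *early* if $\eta g_i<h_{\rm M}$ and *late* otherwise. By (A.7) there are at most $C_\eta$ early indices.

For early $i$, compare $t_i$ with $h_{\rm M}$ in (A.4). With $d_k=a_{ik}-b(h_{\rm M}k)\ell_{\lambda g_i,k}^2$, we obtain $\sum d_ky_k^2\le C\mu$. Since $|b(u)-1|\le C(1+u)^{-2}$, we have $|d_k|\le C(1+h_{\rm M}k)^{-2}$, so $\sum|d_k|z_k^2\le C\mu$. The negative part satisfies $d_k^-\le Cb(h_{\rm M}k)$. It follows in turn that $\sum d_k^-y_k^2$, $\sum d_k^+y_k^2$ and $\sum d_k^+\theta_k^2$ are at most $C\mu$. Hence
$$\sum_ka_{ik}\theta_k^2\le C\mu.\tag{A.8}$$

For late $i$, compare $t_i$ with $\eta g_i\in H$. Under either alternative in A3, (A.1) gives
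$$b(\eta g_ik)\ell_{\lambda g_i,k}^2\le C\eta^2\lambda^{-2r}q(\lambda g_ik).$$
(For $\lambda=1$ and $g_ik>1$, use $p(u)\le u^2$.) By (A.7), the sums over late indices satisfy
$$\sum_iv(\eta g_i)\le C\mu,\qquad\sum_iq(\lambda g_ik)\le C\min\{p(\lambda\bar hk),(1+h_{\rm M}k)^{-2}\}.$$
Therefore, with $C$ independent of $\eta$,
$$\sum_{i\ \rm late}\sum_ka_{ik}y_k^2\le C\mu+C\eta^2X.\tag{A.9}$$

Choose $a\in(0,1]$ such that $\ell_{g,k}\ge1/2$ whenever $gk\le a$. For $1\le k\le a/(\lambda h_{\rm M})$, the point $s=\min(\bar h,a/(\lambda k))$ lies in some $[g_i,2t_i]$. For this $i$,
$$a_{ik}\ge cp(sk/2)\ge c\lambda^{-2r}p(\lambda\bar hk).$$
If $i$ is early, use (A.8). If it is late, use (A.9) and $\theta_k^2\le2y_k^2+2z_k^2$; the $z_k^2$ in this range sum to at most $4N(h_{\rm M})$. For $k>a/(\lambda h_{\rm M})$ we have $\lambda^{-2r}\le Cp(h_{\rm M}k)$, so these frequencies contribute at most $C\mu$ to $X$. Altogether
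$$X\le C_\eta\mu+C\eta^2X.$$
Taking $\eta$ small gives $\Gamma(\bar h)\le\lambda^{2r}X\le C\lambda^{2r}\mu$. ∎

**Proof of Theorem 2.** For $t\in H$ and $g\ge g'\ge h_0$, (A.1) and (A.4) give
$$\hat M(t,g)\le(R+C\omega)v(t)+C(t/g')^{2r}\Big\{\sum_kq(g'k)\theta_k^2+v(g')+\mu\Big\}.\tag{A.10}$$
Suppose that $h_0\le t_n\to0$, $v(t_n)\le C\mu$ and $\lambda^{-2r}\mu=o(v(t_n))$. Suppose also that, for a sufficiently small constant $\eta$,
$$\lambda^{-2r}\sum_kq(\lambda sk)\theta_k^2\le\eta v(s)\qquad(0<s\le t_n).\tag{A.11}$$
For a step $g\to h$, put $s=\min(g,t_n)$. Taking $g'=\lambda s$ in (A.10) gives $\hat M(4s,\lambda g)\le0.4Rv(s)$, and hence $h\ge2s$. Thus $\hat h_j\ge t_n$ for $j\ge\log_2n$, and (A.5) gives
$$\Delta(\hat h_j)\ge c\Gamma(t_n)-C\mu.\tag{A.12}$$

i) For $k\geq1$,
$$\theta_k=\frac{\sin(\pi k\lfloor n/2\rfloor/n)}{\sqrt2\,n\sin(\pi k/(2n))}.$$
So $|\theta_k|\le C/k$, and $|\theta_k|\ge c/k$ for odd $k\le n/2$. Hence $\Gamma(t)\asymp t$ on $H$, and we can take $\mu=Cn^{-1/2}$. The left side of (A.11) is at most $C\lambda^{1-2r}s$. All conditions therefore hold for $t_n=c\lambda^{r-1/2}n^{-1/2}$, and (A.12) gives the claim.

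ii) Choose integers $k_n\to\infty$ with $\lambda k_n\le\sqrt n$ and $\lambda^{2r+1}k_n=o(n)$. Let $m=\theta e_{k_n}$ with $\theta^2=\eta\lambda^{2r+1}k_n/n$, and put $t_n=1/k_n$. Evaluating $M$ at $1/(\lambda k_n)$ shows that we can take $\mu=C\lambda k_n/n$. Condition (A.11) holds because $uq(u)\le1$. Finally $\Gamma(t_n)=\theta^2\asymp\lambda^{2r}\mu$, and $M_0\ge ck_n/n$ on $H$, so $nM(h_{\rm M})\to\infty$. ∎

**Proof of Proposition 2.** The preceding proof with $r=4$ gives $\hat g\ge t_n=c\lambda^{7/2}n^{-1/2}$. Apply (A.10) with $r=2$, $g'=t_n$ and $t=(t_n^3/n)^{1/5}$. Then $\hat M(t,\hat g)\le Cv(t)$, so $\hat h\ge ct\asymp n^{14/195-1/2}$. Now use (A.5). ∎

**Proof of Theorem 3.** i) We first control the cross terms, using the ordering as in Kneip (1994). Let $f$ be one of $1-w$, $b$ and $\phi$. Each is nondecreasing, with $f(0)=0$ and $f^2\le b$. Put
$$U(h)=\sum f(hk)\theta_kz_k,\qquad\tau(h)=\sum f(hk)^2\theta_k^2\le B(h).$$
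Increments of $U$ are linear forms in the errors, so $E|U(h')-U(h)|^4\le Cn^{-2}|\tau(h')-\tau(h)|^2$. Kolmogorov's chaining bound in the time $\tau$ gives
$$E\sup\{U(h)^4:B(h)\le x\}\le Cx^2/n^2.$$
Apply Markov's inequality with $x=2^i\mu$ and sum over $i\geq0$. It follows that $|U|\le\omega(B+\mu)$ on $H$, except with probability $C_\omega(n\mu)^{-2}$.

Since $w(1-w)=(1-w)-b$, this bound and (A.3) give, uniformly on $H$,
$$\Delta(h)=M_0(h)+O(\omega)(M_0(h)+\mu),$$
$$P(h)-\tfrac16\|\epsilon\|^2=(1-\delta)Rv(h)+\sum\phi(hk)\theta_k^2+O(\omega)(M_0(h)+\mu).$$
Here $0\le\delta\le2/9$ and $b/6\le\phi\le b$. The main term of the second line therefore lies between $M_0/6$ and $M_0$. Write $h=\hat h_\infty$ and distinguish three cases.

If $h\ge h_{\rm M}$, Proposition 1 gives $P(h)\le P(h_{\rm M})$, and so $M_0(h)\le(6+C\omega)\mu$.

If $h_{\rm M}/6\le h<h_{\rm M}$, then $M_0(h)\le6M_0(h_{\rm M})$, since $B$ is nondecreasing.

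If $h<h_{\rm M}/6$, then $P'(h)\ge0$. By A5 and (A.3),
$$\hat\sigma^2Rv(h)\le\sum\psi(hk)y_k^2\le2B(h_{\rm M})+2\delta Rv(h)+C\omega(v(h)+\mu).$$
Hence $Rv(h)\le(3.6+C\omega)\mu$ and $M_0(h)\le(4.6+C\omega)\mu$.

Since $\omega$ is arbitrary, i) follows.

ii) Fix $0<\eta\le1/2$. Choose a smooth nondecreasing $\zeta$ with $\zeta'\le1+\eta$ which is 0 on $[0,\eta/4]$, is 1 on $[1,\infty)$, and lies strictly between these values elsewhere. Arrange that $\zeta^{1/3}$ and $(1-\zeta)^{1/2}$ are smooth, by using end pieces of the form $e^{-1/x}$. Define $w(u)\in[0,1]$ by
$$4w^3-3w^4=\zeta(1/|u|).$$
Then $w$ is smooth, nonincreasing on $[0,\infty)$, equal to 1 on $[0,1]$, and zero beyond $4/\eta$. So A1 holds. Moreover $\psi=0$ on $[0,1]$, and $\psi(u)\le(1+\eta)/(6u)\le1/4$ for $u\ge1$. As $\zeta(1/6)\le1/4<5/16$, we have $w(6)<1/2$ and $b(6)>1/4$. So A5 holds.

For $u\geq1$ we have $w^3\le2/u$, and for $1\le u\le1/(2\eta)$ we have $4w^3\ge1/u-\eta\ge1/(2u)$. Hence $R\to\infty$ as $\eta\to0$. Also $\delta R\le\int_0^\infty w^3\le T+(2/T)^{1/3}R$ for every $T\ge1$. Therefore $\delta\to0$ as $\eta\to0$.

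Take $k_n=\lceil n^{1/4}\rceil$ and $m=\theta e_{k_n}$ with
$$\theta^2=6(1-\delta)\frac{1-\eta}{1+\eta}\,\frac{Rk_n}n.$$
Then $ck_n/n\le M(h_{\rm M})\le M(1/k_n)\sim Rk_n/n$, and $y_{k_n}^2=\theta^2(1+o_p(1))$. Uniformly for $h_0\le t\le4/(\eta k_n)$, (A.3) gives
$$tP'(t)\le\{-1+\delta+(1-\eta)(1-\delta)+o_p(1)\}Rv(t).$$
With probability tending to one this is negative throughout. Then $\hat h_\infty>4/(\eta k_n)$ by Proposition 1, and so $\Delta(\hat h_\infty)\ge\theta^2$. It remains to take $\eta$ small. ∎

**Proof of Theorem 4.** On the design points, $e_{2ln\pm k}=(-1)^le_k$ for $1\le k<n$. For $m\in\mathcal W^\kappa$ with $\kappa>1/2$, the Cauchy–Schwarz inequality therefore gives
$$\sum_{1\le k<n}k^{2\kappa}(\theta_k-\vartheta_k)^2\le C\sum_{k>n}k^{2\kappa}\vartheta_k^2\to0.\tag{A.13}$$
The function $b(u)/u^{2r}$ is bounded and has a positive limit at 0. Thus $B(h)/h^{2r}\to I_m>0$ as $h\to0$ and $n\to\infty$.

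Put $h_{\rm A}=(R/(2rI_mn))^{1/(2r+1)}$ and $\mu=Cv(h_{\rm A})$. Since $m$ is nonconstant, $B(h)\ge ch^{2r}$ on $H$. So $M_0(h)\le C\mu$ confines $h/h_{\rm A}$ to a compact interval $\mathcal I\subset(0,\infty)$. In particular $h_{\rm M}/h_{\rm A}\to1$. By Theorem 1, with probability tending to one, $\hat h_j/h_{\rm A}\in\mathcal I$ for all $j\ge C\log n$.

For $h,g\asymp h_{\rm A}$, the cross terms in $\hat M$ and $\Delta$ are bounded by
$$C\sum p(h_{\rm A}k)^{1/2}(1+h_{\rm A}k)^{-1}|\theta_kz_k|.$$
By Cauchy–Schwarz, the part with $k\le\eta/h_{\rm A}$ has mean at most $C\sqrt\eta\,\mu$. By (A.13), the rest has mean $o(\mu)$ for each fixed $\eta$. So the cross terms are $o_p(\mu)$. With (A.3) we obtain, in probability and uniformly on compact sets,
$$\frac{\Delta(xh_{\rm A})}{Rv(h_{\rm A})}\to\frac1x+\frac{x^{2r}}{2r},$$
$$\frac{\hat M(xh_{\rm A},yh_{\rm A})}{Rv(h_{\rm A})}\to F(x,y)=\frac1x+\frac{x^{2r}}{2r}+\frac1R\int_0^\infty b(xu)w(yu)^2du.$$

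The equation $\partial_xF=0$ reads $x^{2r+1}+D(x/y)=1$. Since $D$ is nondecreasing and $D(1)=\delta$, every solution satisfies $y<x\le x_*$, or $x_*\le x<y$, or $x=y=x_*$.

Let $\mathcal I'\subset(0,\infty)$ be a compact interval containing $\mathcal I$ in its interior, and fix $\eta>0$. The continuous function $F(x,y)-\min_{\mathcal I'}F(\cdot,y)$ is then positive on
$$\{(x,y)\in\mathcal I^2:\ |x-x_*|\ge\max(\eta,|y-x_*|-\gamma)\}$$
for $\gamma=0$. By compactness it is bounded away from zero on this set for some $\gamma>0$. With probability tending to one, no step lies in that set. After a bounded number of further steps, $\hat h_j/h_{\rm A}$ is therefore within $\eta$ of $x_*$ and stays there. This proves both limits.

Since $D(0+)=0$, we have $0\le\delta\le2/9$. With $d=2r+1$, the logarithm of the second limit is $\sum_{i\ge2}\delta^i(d^{-1}-d^{-i})/i$. This is largest at $\delta=2/9$ and $d=5$, where $x_*$ is also smallest. Evaluating there gives the stated bounds.

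If $w$ is nonincreasing, then $b'\ge0$ and $D$ is nondecreasing. For the Epanechnikov kernel put $\Lambda=2K-K*K$ and $\chi(x)=-x(K*K)'(x)$. For $x\ge0$,
$$\chi(x)=\tfrac32x^2\rho(x),\qquad-x\Lambda'(x)=\tfrac32x^2\{2\cdot1_{\{x<1\}}-\rho(x)\},$$
where $\rho(x)=(1-\frac34x+\frac1{16}x^3)1_{\{x<2\}}$ is nonincreasing. The transform of $(x\Lambda)'$ is $ub'(u)$. Parseval's identity and integration by parts give $RD(\tau)=\int\Lambda(x/\tau)\chi(x)\,dx$. Hence
$$RD'(\tau)=\tfrac92\tau^2\int_0^2x^4\{2\cdot1_{\{x<1\}}-\rho(x)\}\rho(\tau x)\,dx.$$
The braces change sign once, from plus to minus at $x=1$. Replacing $\rho(\tau x)$ by $\rho(\tau)$ therefore gives a lower bound. That bound is zero, because $\int_0^2x^4\rho=2/5$. ∎

**Proof of Theorem 5.** Let $\tilde m=S^L_{\hat g}Y$, with coefficients $\tilde\theta_k$. Suppose that $\mu_L$ satisfies A4 for the kernel $L$. By Theorem 1 or Theorem 3, with probability tending to one,
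$$\|\tilde m-m\|^2+v(\hat g)+N(\hat g)\le C\mu_L.\tag{A.14}$$

i) Since $(1-\ell)^2\le Cp$, we may take $\mu_L=C\mu$. The norms of the $S_h$ are bounded, so
$$M_0(\hat h_{\rm SC})\le C\hat M(\hat h_{\rm SC},\hat g)+C\mu\le C\hat M(h_{\rm M},\hat g)+C\mu\le C\mu.$$
Now use (A.5).

ii) and iii). By the last display, $\hat h_{\rm SC}/h_{\rm A}$ lies in a fixed compact interval around 1, with probability tending to one. Let
$$\tilde M_0(h)=\hat\sigma^2Rv(h)+\sum b(hk)\tilde\theta_k^2.$$
By (A.1) and the triangle inequality, changing from (1.2) to (1.3) changes $M^{1/2}$ by $O(v^2)$. Likewise $\hat M(\cdot,\hat g)^{1/2}-\tilde M_0^{1/2}=O(v^2)$. Poisson summation gives $\sum_{k=0}^\infty w(hk)^2=R/h+1/2+O(h^4)$, and the terms with $k\ge n$ contribute $O(nv^4)$. Thus, for $h\asymp n^{-1/5}$,
$$M=M_0+\frac1{2n}+O(v/n),\qquad\hat M(\cdot,\hat g)=\tilde M_0+O(v/n).$$

Put $f_n(x)=M_0(xh_{\rm A})/(Rv(h_{\rm A}))$, and define $\tilde f_n$ from $\tilde M_0$ in the same way. For $i\le2$, the functions $u^{i-4}b^{(i)}(u)$ are bounded and have limits at 0. By (A.13), $f_n\to1/x+x^4/4$ in $C^2$ on compact sets, and there
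$$|\tilde f_n'-f_n'|\le C\xi_n,\qquad\xi_n=|\hat\sigma^2-1|+\sum k^4|\tilde\theta_k^2-\theta_k^2|.$$
Let $x_n$ minimize $f_n$ on our interval, and put $\hat x=\hat h_{\rm SC}/h_{\rm A}$. Strong convexity gives
$$c(\hat x-x_n)^2\le f_n(\hat x)-f_n(x_n)\le C\xi_n|\hat x-x_n|+C/n.$$
In the same way $|h_{\rm M}/h_{\rm A}-x_n|\le Cn^{-1/2}$. Hence $|\hat h_{\rm SC}/h_{\rm M}-1|\le C(\xi_n+n^{-1/2})$.

It remains to bound $\xi_n$. The proof of Lemma 1 gives $\hat\sigma(m)=O(n^{-2})$, so $\hat\sigma^2-1=O_p(n^{-1/2})$. Distinguishing whether $|\ell_{\hat g,k}z_k|\le|\theta_k|$ shows that
$$|\tilde\theta_k^2-\theta_k^2|\le C|\theta_k||\tilde\theta_k-\theta_k|+C\ell_{\hat g,k}^2z_k^2.$$
In (A.14) we can take $\mu_L=Cn^{-8/9}$ in case ii) and $\mu_L=Cn^{-9/10}$ in case iii). By (A.1),
$$\sum k^4\ell_{\hat g,k}^2z_k^2\le C\hat g^{-4}N(\hat g)\le Cn^4\mu_L^5,$$
which is of order $n^{-4/9}$ and $n^{-1/2}$ respectively. In case ii), Cauchy–Schwarz gives
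$$\sum k^4|\theta_k||\tilde\theta_k-\theta_k|\le C\|\tilde m-m\|=O_p(n^{-4/9}),$$
which proves ii).

In case iii), use $|\tilde\theta_k-\theta_k|\le|z_k|+(1-\ell(\hat gk))|y_k|$. Since $\sum k^4|\theta_k|\le C$, we have $\sum k^4|\theta_kz_k|=O_p(n^{-1/2})$. Let $\ell=1$ on $[0,a]$. The frequencies $k>a/h_0\ge a\sqrt n$ contribute $O_p(n^{-1/2})$, because $\sum k^4\theta_k^2=O(n^{-5/2})$ over this range.

For $1\le J\le a/h_0$ we claim that
$$\sum_{k\le J}(1-\ell(\hat gk))^2y_k^2\le CJ/n.$$
If $\hat g\le a/J$, the left side vanishes. Otherwise apply Proposition 1 iii), with $P$ and $\phi$ formed from $L$. It gives
$$\sum_k\{\phi(\hat gk)-\phi(ak/J)\}y_k^2\le Cv(a/J).$$
All terms are nonnegative, $\phi(ak/J)=0$ for $k\le J$, and $\phi\ge(1-\ell)^2/6$. This proves the claim.

By Cauchy–Schwarz, the block $J/2<k\le J$ now contributes at most $CJ^{9/2-\kappa}n^{-1/2}$ to $\sum k^4|\theta_k|(1-\ell(\hat gk))|y_k|$. Summing over dyadic blocks proves iii). ∎
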